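# A Short Proof of the Rényi Regularised Bellman Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi regularised reinforcement learning (RL) rests on three theorems, covering policy evaluation, policy improvement and value iteration. Their original proof analyses three nonlinear Bellman operators one at a time. We give a short proof of all three theorems at full strength. Each operator is written as a composition of two log-sum-exp maps, after which the results follow from one elementary lemma and the basic identity for Boltzmann policies. The argument needs no change of measure, no induction, and no separate treatment of $\alpha<1$ and $\alpha>1$. Its ingredients are classical, and the only theorem it quotes is Banach's fixed point theorem.

## 1 Introduction

Value-based RL relies on a few guarantees. Repeated backups should converge, a greedier policy should be a better one, and the fixed point of the greedy backup should be optimal. Whenever the objective changes, these guarantees have to be established again.

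The paper *Rényi Regularised Reinforcement Learning* (Anonymous, n.d.), henceforth RRRL, makes such a change. It starts from the interpretation of RL as inference (Levine, 2018) and substitutes the variational Rényi bound (Li & Turner, 2016) for the usual evidence bound. It then proves the three guarantees as its Theorems 1–3. That proof contains three contraction arguments by contradiction, two fixed point calculations with nested expectations, and two inductions followed by limits.

We reprove all three theorems by working with half a backup at a time (Fig. 1). One half aggregates over next states, and the other over actions. Each half visibly preserves inequalities of the form $x\le y+c$, and the first multiplies the slack $c$ by the discount factor. This one property gives both convergence and the comparison of policies.

Sec. 2 fixes the setting and credits the earlier ideas that we use. Sec. 3 gives the factorisation and states the theorems. Sec. 4 compares the proof with the alternatives, and App. A contains the proof.

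$$V\ \xrightarrow{\quad\mathcal P\quad}\ Q\ \xrightarrow{\quad\mathcal M^\pi\quad}\ V'\ \xrightarrow{\quad\mathcal P\quad}\ Q'$$

Figure 1: **A backup in two halves.** The map $\mathcal P$ aggregates over next states, and $\mathcal M^\pi$ over actions. The state-value backup is $V\mapsto V'$ and the action-value backup is $Q\mapsto Q'$.

### Contributions

- A self-contained proof of Theorems 1–3 of RRRL, including the strict inequality in policy improvement.
- A single contraction argument for all three operators, and a single chain of inequalities for both improvement and optimality.

## 2 Preliminaries and Related Work

### 2.1 The Rényi regularised setting

Fix a Markov decision process with finite state and action sets $\mathcal S$ and $\mathcal A$, real rewards $r(s,a)$, and transition probabilities $p(s'|s,a)$. Fix $\gamma\in(0,1)$, $\beta>0$ and $\alpha\in(0,\infty)\setminus\{1\}$, and put $\lambda=\beta(1-\alpha)$. At each state, the base policy $\pi_b(\cdot|s)$ is non-negative and not identically zero. It need not sum to one. Inequalities between functions are pointwise.

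The $\alpha$-soft Bellman operators are those of RRRL, Eqs. (18), (19) and (26). With $s'\sim p(\cdot|s,a)$, they are

$$[\mathcal B^\pi_\alpha V](s)=\frac1\lambda\log\mathbb E_{a\sim\pi(\cdot|s)}\left[\left(\frac{e^{\beta r(s,a)}\pi_b(a|s)}{\pi(a|s)}\right)^{1-\alpha}\left(\mathbb E_{s'}\,e^{\lambda V(s')}\right)^\gamma\right],\tag{1}$$

$$[\mathcal B^\pi_\alpha Q](s,a)=r(s,a)+\frac\gamma\lambda\log\mathbb E_{s'}\,\mathbb E_{a'\sim\pi(\cdot|s')}\left[\left(\frac{e^{\beta Q(s',a')}\pi_b(a'|s')}{\pi(a'|s')}\right)^{1-\alpha}\right],\tag{2}$$

$$[\mathcal B^*_\alpha Q](s,a)=r(s,a)+\frac\gamma\lambda\log\mathbb E_{s'}\left[\Big(\sum_{a'}\pi_b(a'|s')\,e^{\beta Q(s',a')}\Big)^{1-\alpha}\right].\tag{3}$$

Write $w_\pi(a|s)=\pi(a|s)^\alpha\pi_b(a|s)^{1-\alpha}$, taken to be zero when $\pi(a|s)=0$. The operator in Eq. (1) is real-valued exactly when $0<\sum_a w_\pi(a|s)<\infty$ at every state, and we then call $\pi$ *admissible*. The statements in RRRL presuppose this condition. If $\pi_b>0$, every policy is admissible, including deterministic ones. App. B treats inadmissible policies, terminal states and $\alpha=1$.

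### 2.2 Rényi divergences and Boltzmann policies

The Rényi divergence between two probability distributions on $\mathcal A$ is

$$D_\alpha(\mu\|\rho)=-\frac1{1-\alpha}\log\mathbb E_{\mu}\left[(\rho/\mu)^{1-\alpha}\right];\tag{4}$$

see van Erven & Harremoës (2014). For policies, we abbreviate $D_\alpha(\pi(\cdot|s)\|\pi'(\cdot|s))$ to $D_\alpha(\pi\|\pi')(s)$. The *Boltzmann policy* of an action-value function $Q$ is

$$\pi_Q(a|s)=\frac{\pi_b(a|s)\,e^{\beta Q(s,a)}}{\sum_{a'}\pi_b(a'|s)\,e^{\beta Q(s,a')}}.\tag{5}$$

It has the same support as $\pi_b$. Hence $\pi_Q$ is admissible, and a policy $\pi$ is admissible exactly when $D_\alpha(\pi\|\pi_Q)<\infty$ at every state.

Ito & Kashima (2024) study control as Rényi inference over a finite horizon. Both they and RRRL express the value lost by a policy as its divergence from a Boltzmann policy. This is a form of the variational identity of Li & Turner (2016), and we rederive it as Eq. (15).

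### 2.3 Order arguments in dynamic programming

Blackwell (1965) showed that a monotone operator which discounts constants is a contraction; see also Crandall & Tartar (1980). The same reasoning is used for KL-regularised backups by Fox et al. (2016) and Haarnoja et al. (2017). Thoppe et al. (2026) use a multiplicative version for exponential utility.

Splitting a backup into an environment step and an action step underlies the generalised decision processes of Szepesvári & Littman (1996). Ma & Stachurski (2019, Props. 2.2 and 2.3) transfer fixed points between different orderings of such steps, as do Sargent & Stachurski (2024, Sec. 5.3.5). These factorisation results are the closest precedent for our argument.

Comparing a function with the fixed point of a monotone contraction is also classical (Denardo, 1967; Bertsekas, 2013). It is commonly done by iterating the operator and taking a limit, as in RRRL and Thoppe et al. (2026). We use the familiar maximum principle argument instead, which looks only at the largest violation of the desired inequality.

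## 3 The Rényi Regularised Bellman Theorems

Define three half-backups:

$$[\mathcal PV](s,a)=r(s,a)+\frac\gamma\lambda\log\sum_{s'}p(s'|s,a)\,e^{\lambda V(s')},\tag{6}$$

$$[\mathcal M^\pi Q](s)=\frac1\lambda\log\sum_a w_\pi(a|s)\,e^{\lambda Q(s,a)},\tag{7}$$

$$[\mathcal M^*Q](s)=\frac1\beta\log\sum_a\pi_b(a|s)\,e^{\beta Q(s,a)}.\tag{8}$$

Since $e^{\lambda\mathcal PV}=e^{\lambda r}(\mathbb E_{s'}e^{\lambda V})^\gamma$ and $e^{\lambda\mathcal M^*Q}=(\sum_a\pi_be^{\beta Q})^{1-\alpha}$, Eqs. (1)–(3) read

$$\mathcal B^\pi_\alpha V=\mathcal M^\pi\mathcal PV,\qquad \mathcal B^\pi_\alpha Q=\mathcal P\mathcal M^\pi Q,\qquad \mathcal B^*_\alpha Q=\mathcal P\mathcal M^*Q.\tag{9}$$

The next three statements are Theorems 1–3 of RRRL in this notation. The first defines the value functions of a policy.

**Theorem 1** ($\alpha$-soft policy evaluation). *Let $\pi$ be admissible. The operators in Eqs. (1) and (2) are $\gamma$-contractions in $\ell^\infty$. They have unique fixed points $V^\pi_\alpha$ and $Q^\pi_\alpha$, to which their iterates converge from every starting point. These fixed points satisfy*

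$$Q^\pi_\alpha=\mathcal PV^\pi_\alpha,\qquad V^\pi_\alpha=\mathcal M^\pi Q^\pi_\alpha.\tag{10}$$

The proof is in App. A.2. Written out, the identities in Eq. (10) are Eqs. (20) and (21) of RRRL.

The second theorem says that moving towards the Boltzmann policy improves the action values.

**Theorem 2** ($\alpha$-soft policy improvement). *Let $\pi$ be admissible, and let $\pi^*$ be the Boltzmann policy of $Q^\pi_\alpha$. Suppose that a policy $\pi_{\rm new}$ satisfies*

$$D_\alpha(\pi_{\rm new}\|\pi^*)(s')\le D_\alpha(\pi\|\pi^*)(s')\quad\text{for all }s'\in\mathcal S.\tag{11}$$

*Then $Q^{\pi_{\rm new}}_\alpha\ge Q^\pi_\alpha$. This inequality is strict at $(s,a)$ if Eq. (11) is strict at some $s'$ with $p(s'|s,a)>0$.*

The proof is in App. A.3.

The third theorem identifies the optimal action values.

**Theorem 3** ($\alpha$-soft value iteration). *The operator in Eq. (3) is a $\gamma$-contraction in $\ell^\infty$. It has a unique fixed point $Q^*_\alpha$, to which its iterates converge from every starting point. For all $(s,a)$,*

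$$Q^*_\alpha(s,a)=\sup_\pi Q^\pi_\alpha(s,a).\tag{12}$$

*The supremum runs over admissible policies, and the Boltzmann policy of $Q^*_\alpha$ attains it at every $(s,a)$.*

The proof is in App. A.4.

## 4 Discussion

The only earlier proof of these three theorems that we know is in RRRL, Apps. A.2–A.4. Table 1 compares it with ours.

Table 1: The steps of the two proofs.

| Step | RRRL | This paper |
|---|---|---|
| Contraction | Three arguments by contradiction, two using reweighted distributions | Lemma 1(a) |
| Relation between $V^\pi_\alpha$ and $Q^\pi_\alpha$ | Two calculations with nested expectations | Apply $\mathcal P$ to the fixed point equation |
| Improvement | A lemma split by the sign of $1-\alpha$, an induction and a limit | Eq. (16) |
| Optimality | A second induction and limit | Eq. (16) with $\mathcal M^*$ |

The factorisation also clarifies why the supremum is attained. RRRL's Eq. (22) is stated for the Boltzmann policy of $Q^\pi_\alpha$, but its App. A.4 applies that equation with the Boltzmann policy of $Q^*_\alpha$ before the two functions are known to agree. Our Eq. (15) holds for arbitrary $Q$, so the issue does not arise.

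One could also try to deduce the theorems from a general framework, such as Props. 2.3 and 3.4 of Ma & Stachurski (2019). This requires recasting distributions over actions as actions. One must then still verify the factorisation, monotonicity, contraction and the form of the greedy policy, and treat strict improvement separately. Once those verifications are made, Lemma 1 finishes the proof in a few lines, so the recasting and the general optimality theory can be dropped.

The simplification lies in how little of the classical theory is needed, and we claim no new fixed point principle. In particular, our proof of Theorem 1 is Blackwell's argument followed by the fixed point transfer of Sec. 2.3.

### Conclusion

The $\alpha$-soft Bellman operators are compositions of monotone maps which preserve or discount constants. This gives policy evaluation directly. Improvement and optimality need only two further facts: the gap between $\mathcal M^*$ and $\mathcal M^\pi$ is a scaled Rényi divergence, and that divergence is non-negative.

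## References

Anonymous. Rényi regularised reinforcement learning. Manuscript, n.d.

D. P. Bertsekas. *Abstract Dynamic Programming*. Athena Scientific, 2013.

D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36:226–235, 1965.

M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78:385–390, 1980.

E. V. Denardo. Contraction mappings in the theory underlying dynamic programming. *SIAM Review*, 9:165–177, 1967.

R. Fox, A. Pakman, and N. Tishby. Taming the noise in reinforcement learning via soft updates. *UAI*, 2016.

T. Haarnoja, H. Tang, P. Abbeel, and S. Levine. Reinforcement learning with deep energy-based policies. *ICML*, 2017.

K. Ito and K. Kashima. Risk-sensitive control as inference with Rényi divergence. *NeurIPS*, 2024. arXiv:2411.01827.

S. Levine. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.

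Y. Li and R. E. Turner. Rényi divergence variational inference. *NeurIPS*, 2016.

Q. Ma and J. Stachurski. Dynamic programming deconstructed: Transformations of the Bellman equation and computational efficiency. arXiv:1811.01940, version of December 2019.

T. J. Sargent and J. Stachurski. *Dynamic Programming: Finite States*. arXiv:2401.10473, 2024.

C. Szepesvári and M. L. Littman. Generalized Markov decision processes: Dynamic-programming and reinforcement-learning algorithms. Technical Report CS-96-11, Brown University, 1996.

G. Thoppe, L. A. Prashanth, A. Naskar, and S. Bhat. Reinforcement learning for exponential utility: Algorithms and convergence in discounted MDPs. arXiv:2605.08053, 2026.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60:3797–3820, 2014.

## A Proofs of theoretical results

We use Banach's fixed point theorem in the following form. A contraction of $(\mathbb R^n,\ell^\infty)$ has exactly one fixed point, and its iterates converge to that point from every start.

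### A.1 One inequality for all three operators

Say that a map $F$ has *gain* $\kappa$ if, for all $x,y$ and all constants $c\ge0$,

$$x\le y+c\quad\Longrightarrow\quad Fx\le Fy+\kappa c.\tag{13}$$

This combines Blackwell's two conditions. Gains multiply under composition.

Each of Eqs. (6)–(8) is built from a function $L(x)=t^{-1}\log\sum_iw_ie^{tx_i}$, with $t\neq0$ and finite weights $w_i\ge0$ that are not all zero. Whatever the sign of $t$,

$$L(x+c)=L(x)+c,\qquad \frac{\partial L}{\partial x_i}=\frac{w_ie^{tx_i}}{\sum_jw_je^{tx_j}}\ge0,\tag{14}$$

and the derivative is positive when $w_i>0$. So $\mathcal M^\pi$ and $\mathcal M^*$ have gain $1$, and $\mathcal P$ has gain $\gamma$. By Eq. (9), all three Bellman operators have gain $\gamma$.

**Lemma 1.** *Let $T:\mathbb R^n\to\mathbb R^n$ have gain $\gamma\in(0,1)$.*

*(a) $T$ is a $\gamma$-contraction in $\ell^\infty$, so its iterates converge to a unique fixed point $z$.*

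*(b) If $x\le Tx$, then $Tx\le z$.*

*Proof.* (a) Apply Eq. (13) with $c=\|x-y\|_\infty$, and again with $x$ and $y$ exchanged. Then use Banach's theorem.

(b) Let $c\ge0$ be the least constant with $x\le z+c$. Then

$$x\le Tx\le z+\gamma c.$$

Minimality gives $c\le\gamma c$. Hence $c=0$, and the display gives $Tx\le z$. $\square$

### A.2 Proof of the policy evaluation theorem

Lemma 1(a) gives everything except Eq. (10). Applying $\mathcal P$ to $V^\pi_\alpha=\mathcal M^\pi\mathcal PV^\pi_\alpha$ shows that $\mathcal PV^\pi_\alpha$ is fixed by $\mathcal P\mathcal M^\pi$. By uniqueness, $\mathcal PV^\pi_\alpha=Q^\pi_\alpha$. Substituting this back gives $V^\pi_\alpha=\mathcal M^\pi Q^\pi_\alpha$. $\square$

### A.3 Proof of the policy improvement theorem

For any $Q$, Eq. (5) says that $\pi_be^{\beta Q}=\pi_Q\,e^{\beta\mathcal M^*Q}$. Therefore $w_\pi e^{\lambda Q}=\pi\,(\pi_Q/\pi)^{1-\alpha}\,e^{\lambda\mathcal M^*Q}$ on the support of $\pi$. Summing over actions and applying $\lambda^{-1}\log$ gives

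$$\mathcal M^\pi Q=\mathcal M^*Q-\beta^{-1}D_\alpha(\pi\|\pi_Q).\tag{15}$$

Now assume Eq. (11). Its right-hand side is finite, so $\pi_{\rm new}$ is admissible. By Eq. (15), the assumption says that $\mathcal M^\pi Q^\pi_\alpha\le\mathcal M^{\pi_{\rm new}}Q^\pi_\alpha$, with strict inequality at the same states. Hence

$$Q^\pi_\alpha=\mathcal P\mathcal M^\pi Q^\pi_\alpha\ \le\ \mathcal P\mathcal M^{\pi_{\rm new}}Q^\pi_\alpha\ \le\ Q^{\pi_{\rm new}}_\alpha.\tag{16}$$

The first inequality is monotonicity of $\mathcal P$, and the second follows from the first by Lemma 1(b). By Eq. (14), the first is strict at $(s,a)$ whenever Eq. (11) is strict at some $s'$ with $p(s'|s,a)>0$. $\square$

### A.4 Proof of the value iteration theorem

Lemma 1(a) gives the contraction, the fixed point $Q^*_\alpha$ and convergence.

We next check the standard fact that a finite divergence $D=D_\alpha(\mu\|\rho)$ is non-negative. Put $u=e^D\rho/\mu$ on the support of $\mu$, so that $\mathbb E_\mu u^{1-\alpha}=1$ by Eq. (4). Since $\alpha>0$, the function $f(u)=(u^{1-\alpha}-1)/(1-\alpha)$ is concave and lies below its tangent $u-1$. Thus

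$$0=\mathbb E_\mu f(u)\le\mathbb E_\mu u-1\le e^D-1.$$

Eq. (15) now gives $\mathcal M^\pi Q\le\mathcal M^*Q$ for every $Q$ and every admissible $\pi$. Exactly as in Eq. (16),

$$Q^\pi_\alpha=\mathcal P\mathcal M^\pi Q^\pi_\alpha\ \le\ \mathcal P\mathcal M^*Q^\pi_\alpha\ \le\ Q^*_\alpha.$$

Finally, let $\pi$ be the Boltzmann policy of $Q^*_\alpha$. Eq. (15) gives $\mathcal M^\pi Q^*_\alpha=\mathcal M^*Q^*_\alpha$. So $Q^*_\alpha$ is fixed by $\mathcal P\mathcal M^\pi$, and by uniqueness it equals $Q^\pi_\alpha$. $\square$

## B Boundary cases

App. A does not depend on the following remarks. They record that the same proof covers the natural extensions of the setting.

**Terminal states.** Let $\mathcal S$ contain only the non-terminal states, and set $V=0$ at terminal states in Eq. (6). Since $c\ge0$, an inequality $V\le V'+c$ also holds at terminal states. So $\mathcal P$ still has gain $\gamma$, and the proof applies to the operators in Eq. (9).

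**The case $\alpha=1$.** The limiting maps are $\mathcal PV=r+\gamma\,\mathbb E_{s'}V$ and $\mathcal M^\pi Q=\mathbb E_\pi[Q-\beta^{-1}\log(\pi/\pi_b)]$, and $D_1$ is the KL-divergence. A policy is admissible when its support lies within that of $\pi_b$. An ordinary average commutes with constants and is strictly increasing in each coordinate of positive weight, which is all we used from Eq. (14). The same substitution gives Eq. (15), and in App. A.4 we take $f=\log$.

**Inadmissible policies.** Suppose that admissibility fails at a state $s$, which requires $\pi_b$ to have zeros. Then $[\mathcal M^\pi Q](s)=-\infty$ for every $Q$, so no real state-value function exists. The operator in Eq. (2) may nevertheless be real-valued. In that case such states contribute zero to every sum in Eq. (6), and the remaining weights in each sum are not all zero. Eq. (14) does not require normalised weights, so the operator still has gain $\gamma$. Eq. (15) holds with $D_\alpha=+\infty$ at those states, and the inequalities in Apps. A.3 and A.4 are unchanged. Thus the action-value conclusions hold for these policies too, and including them does not alter the supremum in Eq. (12).
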